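# A square-root law for the number of sweeps needed to find a common fixed point of many nonexpansive mappings in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T_1,\dots,T_m$ be nonexpansive mappings of Euclidean $\mathbb R^d$ with a common fixed point in the unit ball. We give a randomized algorithm which, with probability at least $3/4$, finds $x$ with $\max_k\|x-T_kx\|\le\varepsilon$ using $\tilde O(m\sqrt d+d^{c})$ evaluations of individual mappings. Here $c$ is a large absolute constant and $\tilde O$ hides powers of $\log(md/\varepsilon)$. The leading term for cutting-plane methods is $md$. We also prove a lower bound, valid even for metric projections. It follows that for $m\ge d^c$ the randomized evaluation complexity is $m\min\{\varepsilon^{-2/3},\sqrt d\}$, up to logarithmic factors. As an application we obtain an almost surely convergent method for strongly monotone, boundedly Lipschitzian variational inequalities over the common fixed points of infinitely many nonexpansive mappings of $\mathbb R^d$, given a bound on the norm of the solution.

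**Key–Words:** nonexpansive mapping, common fixed point, variational inequality, oracle complexity, Steiner point, randomized algorithm

## 1 Introduction

Let $H$ be a real Hilbert space and let $T_1,T_2,\dots:H\to H$ be nonexpansive, that is, $\|T_kx-T_ky\|\le\|x-y\|$. Suppose that $C=\bigcap_kFix(T_k)$ is nonempty. For an operator $F:H\to H$, the problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in C.$$

One calls $F$

(i) *$\eta$-strongly monotone* if $\eta>0$ and $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(ii) *boundedly Lipschitzian* if it is Lipschitzian on each bounded set.

Under these two conditions there is exactly one solution [2]. Yamada's hybrid steepest descent method [1] approximates it without projecting onto $C$, for a finite family and Lipschitzian $F$. For an infinite family, He and Sun [3] took positive weights $\omega_k$ with sum $1$ and proposed

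$$x_{n+1}=\lambda_n(I-\mu F)x_n+(1-\lambda_n)L_nx_n,\qquad L_n=\frac{\sum_{k\le n}\omega_kT_k}{\sum_{k\le n}\omega_k}.\tag{1}$$

**Theorem 1** (see [3]) *Let $F$ be $\eta$-strongly monotone and $L$-Lipschitzian, and let $0<\mu<2\eta/L^2$. If $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$, then (1) converges strongly to $x^*$.*

They also treated boundedly Lipschitzian $F$, for a starting point in $C$. Their reason for introducing $L_n$ was to reduce computational work. Still, each step of (1) evaluates every mapping in use. We call the evaluation of all these mappings at one point a *sweep*. For a large family the sweeps dominate the work, so the basic question is how many of them are necessary.

We study this question in $H=\mathbb R^d$.

**Problem $P(m,d,\varepsilon)$.** Let $m,d\ge2$ and $0<\varepsilon\le1/2$. Given nonexpansive $T_1,\dots,T_m:\mathbb R^d\to\mathbb R^d$ with an unknown common fixed point $z$, $\|z\|\le1$, find with probability at least $3/4$ a point $x$ with $\max_k\|x-T_kx\|\le\varepsilon$.

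Evaluating one mapping at one point costs one unit. All other computation is free and uses exact real arithmetic. No error bound or interior point is assumed; for rates under error bounds see, for example, [4].

Cutting-plane methods [5, 6] solve this problem in $O(d\log(d/\varepsilon))$ sweeps. Clarkson's sampling algorithm for linear programs [7] also makes of order $d$ passes through the constraints. Lee and Sidford [8] need only $\tilde O(\sqrt d)$ iterations, but their constraints are explicit linear inequalities. For minimizing the maximum of $m$ Lipschitz convex functions, the complexity in sufficiently high dimension is $m\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms [9, 10]; averages are treated in [11]. We know of no earlier method for black-box constraints whose coefficient of $m$ is $d^{1-\Omega(1)}$ times a power of $\log(md/\varepsilon)$.

In this paper we solve $P(m,d,\varepsilon)$ with $\tilde O(\sqrt d)$ sweeps and $\tilde O(m+d^{98})$ further evaluations (Theorem 9). We also prove a lower bound for all randomized algorithms (Theorem 11). For $m\ge d^{98}$ the complexity is therefore

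$$m\,\min\{\varepsilon^{-2/3},\sqrt d\,\}$$

up to powers of $\log(md/\varepsilon)$ (Corollary 12). We have not tried to reduce the exponent $98$. The result determines the coefficient of $m$, and the algorithm is not meant for practical use. Theorem 15 applies it to $VI(C,F)$ for infinite families in $\mathbb R^d$.

The algorithm keeps a small working set of mappings and produces centres $p_0,p_1,\dots$. A mapping that fails a random test near a centre joins the working set, and every later centre is an approximate fixed point of it. Until then, its approximate fixed points include an ellipsoid around each centre. Thus each mapping is violated by at most one centre. In a weighted average of the centres, the earlier ellipsoids absorb this single violation. Their sizes permit linear convergence because the centres travel only $\tilde O(d)$ ellipsoid radii in total.

Several ingredients come from earlier work. The working set and its random sampling follow Clarkson [7], with a counting argument in the style of [12]. The use of Steiner points, whose movement is bounded by the decrease of mean width, is taken from Bubeck, Klartag, Lee, Li and Sellke [13]. Our changes of metric are a one-sided version of the minimal mean width position [14]. Reciprocal exponential weights appear in [15]. The lower bound combines the hidden chain of [9] with the "wall" idea of [16].

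We use the following notation.

- $B(x,r)$ is a closed ball, $B=B(0,2)$, and $P_K$ is the metric projection onto $K$.
- $\|x\|_M=\|M^{1/2}x\|$ for a positive definite matrix $M$. Matrix norms are operator norms.
- $g$ is a standard Gaussian vector in $\mathbb R^d$, and $u_\pm=\max\{\pm u,0\}$.
- $\tilde O$ hides a fixed power of $\log(md/\varepsilon)$.

## 2 Preliminaries

We begin with the approximate fixed points of one mapping.

**Lemma 2** *Let $T$ be nonexpansive and let $x$ be a convex combination of points $x_i\in B(0,r)$ with $\|x_i-Tx_i\|\le\delta$. Then $\|x-Tx\|^2\le\delta^2+4r\delta$.*

**Proof:** If $x=\sum\alpha_ix_i$, then

$$\|x-Tx\|^2=\sum\alpha_i\big(\|x_i-Tx\|^2-\|x_i-x\|^2\big).$$

Now use $\|x_i-Tx\|\le\delta+\|x_i-x\|$ and $\|x_i-x\|\le2r$. ∎

At each step the ellipsoid method presents a centre $x$, receives a vector $a\ne0$, and retains the half-space $\{v:\langle a,v-x\rangle\le0\}$. We call this *cutting with $a$*. The centres are determined by the initial ball and the vectors received.

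**Lemma 3** (see [17]) *Start the ellipsoid method from a ball of radius $r$. After more than $3d^2\log(r/r')$ cuts, no ball of radius $r'$ inside the initial ball lies in all the retained half-spaces.*

The set of $\delta$-approximate fixed points need not be convex. We replace it by a chain of convex sets whose consecutive members can be distinguished.

**Lemma 4** *Let $T$ be nonexpansive with $Tz=z$, $\|z\|\le1$. Let $0<\rho\le1/5$, let $J$ be a positive integer, and put*

$$E=\operatorname{conv}\{x\in B:\|x-Tx\|\le5\rho\}.$$

*There are compact convex sets $D^0\supset D^1\supset\dots\supset D^J\supset B(z,\rho)$ such that:*

*(i) $\|x-Tx\|\le5\rho$ on $D^0$, so $B\cap D^0\subset E$. On $E$ we have $\|x-Tx\|\le\sqrt{45\rho}$.*

*(ii) For $x\in B$ and $0\le i<J$, a deterministic test either accepts $x$, and then $x\in D^i$, or returns $a\neq0$ with $\langle a,v-x\rangle\le0$ for all $v\in D^{i+1}$. It uses at most $16d^2J\log(64J/\rho)$ evaluations.*

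**Proof:** The operator $A=I-T$ is monotone and $2$-Lipschitzian. Put

$$\sigma=\frac{\rho}{4J},\qquad\rho_i=2\rho-4i\sigma,\qquad\delta_i=(\sigma/16)^{i+2},$$

$$G^i=\operatorname{conv}\{u\in B(0,3):\|Au\|\le\delta_i\},\qquad D^i=G^i+B(0,\rho_i).$$

The inclusions are clear. Lemma 2 gives $\|Av\|\le\sqrt{13\delta_0}\le\rho$ on $G^0$, hence $\|Ax\|\le5\rho$ on $D^0$. It also gives the bound on $E$.

For (ii), let $t=2\rho/\delta_i$ and $\Phi u=u+tAu-x$. This operator is $1$-strongly monotone and $(1+2t)$-Lipschitzian. Its zero $u^*$ satisfies $\langle x-u^*,u^*-z\rangle\ge0$, so $u^*$ is within distance $3$ of both $x$ and $z$.

Run the ellipsoid method from $B(x,4)$, cutting with $\Phi u$ at the centre $u$ as long as $\|\Phi u\|>\sigma$. Since

$$\langle\Phi u,u-u^*\rangle\ge\|\Phi u\|^2/(1+2t)^2,$$

each cut retains $B(u^*,\sigma/(1+2t)^2)$. By Lemma 3 and $1+2t\le(16/\sigma)^{J+1}$, we reach $\|\Phi u\|\le\sigma$ within the stated number of evaluations. Then $\|u\|\le5$, and $a=tAu$ satisfies $\|x-u-a\|\le\sigma$.

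Accept if $\|a\|\le\rho_i-\sigma$. In this case $\|x-u\|\le\rho_i$, $\|u\|\le3$ and $\|Au\|\le\delta_i$, so $x\in D^i$.

Otherwise $\|a\|>\rho_i-\sigma\ge\rho$, and we return $a$. For each point $v$ of the set generating $G^{i+1}$, monotonicity gives

$$\langle a,v-u\rangle\le t\langle Av,v-u\rangle\le8t\delta_{i+1}=\rho\sigma\le\sigma\|a\|.$$

The resulting linear inequality holds on all of $G^{i+1}$. Hence, for $v\in D^{i+1}$,

$$\langle a,v-x\rangle\le\|a\|\,(\sigma+\rho_{i+1}-\|a\|+\sigma)<0.\qquad∎$$

Apply Lemma 4 to each $T_k$, obtaining $E_k$ and $D_k^i$. For $S\subset\{1,\dots,m\}$ let

$$K(S,i)=B\cap\bigcap_{k\in S}D_k^i\ \supset\ B(z,\rho).$$

**Lemma 5** *Let $0\le i<J$, $\theta\ne0$, $0<\zeta<1$, and let $\nu>3d^2\log(4/(\zeta\rho))$ be an integer. With at most $\nu|S|$ tests one can compute a point $X=X(S,i,\theta)\in K(S,i)$ such that*

$$\langle\theta,X-z\rangle\ge(1-\zeta)\max_{v\in K(S,i+1)}\langle\theta,v-z\rangle.\tag{2}$$

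*For fixed $i$ and $\theta$, this point takes at most $(m+2)^\nu$ values as $S$ varies.*

**Proof:** Make $\nu$ ellipsoid steps from $B$. If the centre $x$ is outside $B$, cut with $x$. Otherwise apply the level $i$ tests for $k\in S$ and cut with the first vector returned. If all accept, record $x$ and cut with $-\theta$. Let $X$ be the first recorded point with the largest value of $\langle\theta,\cdot\rangle$.

Let $v$ attain the maximum in (2). The set

$$\{(1-\zeta)v+\zeta(z+b):\|b\|\le\rho,\ \langle\theta,b\rangle\ge0\}$$

lies in $K(S,i+1)$ and contains a ball of radius $\zeta\rho/2$. By Lemma 3 one of its points is cut off. Only a cut with $-\theta$ can do this, which proves (2).

The run is determined by the list of the sources of its cuts, and each cut has $m+2$ possible sources. ∎

Let $K$ be a compact convex set containing $z$, let $M$ be positive definite, and put

$$h(g)=\max_{x\in K}\langle g,M^{1/2}(x-z)\rangle,$$

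$$w(K,M)=\mathbb E\,h(g),\qquad s(K,M)=z+M^{-1/2}\,\mathbb E\nabla h(g),\qquad Q(K,M)=\mathbb E[\nabla h(g)g^{\mathsf T}].$$

If $\theta$ is a centred Gaussian vector with covariance $M$, then the *width* $w$ is the mean of $\max_K\langle\theta,\cdot\rangle$, and the *Steiner point* $s$ is the mean of the maximizer. Part (ii) of the next lemma is a Gaussian form of the movement estimate in [13].

**Lemma 6** *Suppose that $w(K,M)\le W$, and let $\tau>0$.*

*(i) $\|x-z\|_M\le3W$ for all $x\in K$.*

*(ii) If $K'$ is compact and convex and $z\in K'\subset K$, then*

$$\|s(K,M)-s(K',M)\|_M\le\tau\,[w(K,M)-w(K',M)]+3We^{-\tau^2/4}.$$

*(iii) If $\|a\|=1$, $0<\gamma\le1$ and $M'=M^{1/2}(I+\gamma aa^{\mathsf T})M^{1/2}$, then*

$$0\le w(K,M')-w(K,M)\le\tfrac12\gamma\langle a,Q(K,M)a\rangle+\tfrac32\gamma^2W,$$

$$\|s(K,M')-s(K,M)\|_M\le\tau\,[w(K,M')-w(K,M)]+3We^{-\tau^2/4}.$$

**Proof:** For $x\in K$ we have $h(g)\ge\langle g,M^{1/2}(x-z)\rangle_+$. Taking means gives $\|x-z\|_M\le\sqrt{2\pi}\,W$, which proves (i). Thus $h$ is $\sqrt{2\pi}\,W$-Lipschitzian, and the Gaussian Poincaré inequality yields $\mathbb Eh^2\le9W^2$.

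Let $\phi\ge0$ satisfy $\mathbb E\phi^2\le9W^2$. For a unit vector $u$ we have $\langle u,g\rangle\le\tau+(\langle u,g\rangle-\tau)_+$, and the last term has second moment at most $e^{-\tau^2/2}$. By the Cauchy–Schwarz inequality,

$$\|\mathbb E[g\,\phi(g)]\|\le\tau\,\mathbb E\phi+3We^{-\tau^2/4}.\tag{3}$$

Integration by parts gives $\mathbb E\nabla h=\mathbb E[g\,h(g)]$. So (ii) follows from (3), with $\phi$ the difference of the functions $h$ for $K$ and $K'$.

Let $g_0$ be a standard normal number independent of $g$. The vector $M^{1/2}(g+\sqrt\gamma g_0a)$ has covariance $M'$. Put

$$\phi(g)=\mathbb E_{g_0}h(g+\sqrt\gamma g_0a)-h(g).$$

By convexity and the Lipschitz bound, $0\le\phi\le3W$. Moreover $\mathbb E\phi=w(K,M')-w(K,M)$ and $\mathbb E[g\phi]=M^{1/2}(s(K,M')-s(K,M))$. Hence (3) gives the last inequality of (iii).

Finally let $\psi(u)=\mathbb E[h(g)\mid\langle a,g\rangle=u]$ and $\chi(v)=\mathbb E\psi(\sqrt v g_0)$. Then $\chi(1)=w(K,M)$ and $\chi(1+\gamma)=w(K,M')$. Differentiating the Gaussian density and integrating by parts, we get

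$$\chi'(1)=\tfrac12\langle a,Q(K,M)a\rangle,\qquad\chi''(v)=\tfrac14v^{-3/2}\,\mathbb E[\psi'(\sqrt vg_0)(g_0^3-3g_0)].$$

Since $|\psi'|\le3W$, we have $|\chi''|\le3W$ for $v\ge1$. Taylor's formula completes the proof. ∎

**Lemma 7** *Suppose that $w(K,M)\le W$. Let $X(g)\in K$ be measurable, and put*

$$\Delta=\mathbb E\big[h(g)-\langle g,M^{1/2}(X(g)-z)\rangle\big].$$

*For independent copies $g_1,\dots,g_N$ of $g$, let $X_l=X(g_l)$ and*

$$p=\frac1N\sum_lX_l,\qquad\hat Q=\frac1N\sum_lM^{1/2}(X_l-p)g_l^{\mathsf T}.\tag{4}$$

*Then $\mathbb E\|p-s(K,M)\|_M$ and $\mathbb E\|\hat Q-Q(K,M)\|$ are both at most*

$$5dW^{3/4}\Delta^{1/4}+6W\sqrt{d/N}.$$

*Also, for $\tau>0$,*

$$\mathbb E\sup_{\|a\|=1}\frac1N\sum_l(|\langle a,g_l\rangle|-\tau)_+\le e^{-\tau^2/2}+4\sqrt{d/N}.\tag{5}$$

**Proof:** Write $U=M^{1/2}(X(g)-z)$, $Z=\nabla h(g)$ and $r=3W$. Both vectors have norm at most $r$. For a unit vector $a$ and $t>0$, the inequalities $h(g\pm ta)\ge\langle g\pm ta,U\rangle$ and $h(g\mp ta)\ge h(g)\mp t\langle a,Z\rangle$ give

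$$t\,|\langle a,U-Z\rangle|\le[h(g+ta)+h(g-ta)-2h(g)]+[h(g)-\langle g,U\rangle].$$

The second derivative of $t\mapsto\mathbb Eh(g+ta)$ equals $\mathbb E[\langle a,\nabla h(g+ta)\rangle\langle a,g\rangle]\le r$. Therefore

$$\mathbb E|\langle a,U-Z\rangle|\le\inf_{t>0}(tr+\Delta/t)=2\sqrt{r\Delta}.$$

Multiplying by $2r$ and summing over an orthonormal basis, we obtain $\mathbb E\|U-Z\|^2\le4dr^{3/2}\Delta^{1/2}$.

Let $\bar g$ be the mean of the $g_l$. Then

$$\hat Q-Q=\frac1N\sum(U_l-Z_l)g_l^{\mathsf T}+\Big(\frac1N\sum Z_lg_l^{\mathsf T}-Q\Big)-M^{1/2}(p-z)\bar g^{\mathsf T}.$$

The first term has mean norm at most $2dr^{3/4}\Delta^{1/4}$. Each of the other two has mean Frobenius norm at most $r\sqrt{d/N}$. The estimate for $p$ follows from the first two terms with the factors $g_l^{\mathsf T}$ omitted.

The function $(|u|-\tau)_+$ is $1$-Lipschitzian, vanishes at $0$, and has Gaussian mean at most $e^{-\tau^2/2}$. The symmetrization and contraction inequalities [18] bound the mean uniform deviation in (5) by $4\mathbb E\|\bar g\|\le4\sqrt{d/N}$. ∎

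The last lemma lets a few evaluations detect that a convex set misses part of an ellipsoid.

**Lemma 8** *Let $X_1,\dots,X_N$ have mean $p$ and satisfy*

$$\frac1N\sum_l|\langle a,M^{1/2}(X_l-p)\rangle|\ge\frac1\tau\qquad\text{whenever }\|a\|=1.\tag{6}$$

*For independent standard exponential variables $\xi_l$, put*

$$Y=\frac{\sum_lX_l/\xi_l}{\sum_l1/\xi_l}.\tag{7}$$

*Let $\mathcal E(M)=\{x:\|x\|_M\le1/(4\tau)\}$. If a nonempty closed convex set $E$ does not contain $p+\mathcal E(M)$, then*

$$\mathbb P(Y\notin E)\ge\frac1{48(1+\log4N)}.$$

**Proof:** By separation, there is an affine function $\ell$ with linear part $\langle a,M^{1/2}\,\cdot\,\rangle$, $\|a\|=1$, such that $\ell\le0$ on $E$ and $\ell(p)>-1/(4\tau)$. Let $b_l=\ell(X_l)$ and $\Sigma_\pm=\sum_l(b_l)_\pm$.

The positive and negative parts of the numbers $b_l-\ell(p)$ have the same sum $\Sigma$, and $\Sigma\ge N/(2\tau)$ by (6). Hence $\Sigma_+\ge\Sigma/2$ and $\Sigma_-\le3\Sigma/2\le3\Sigma_+$.

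Put $\kappa=1+\log4N$. We have $\mathbb P(\xi_l<1/(4N))\le1/(4N)$ and $\mathbb E[\xi_l^{-1};\,\xi_l\ge1/(4N)]\le\kappa$. By the union bound and Markov's inequality, with probability at least $1/2$,

$$\sum_l(b_l)_-/\xi_l\le4\kappa\Sigma_-\le12\kappa\Sigma_+.$$

The variable $\max_l(b_l)_+/\xi_l$ is independent of the sum on the left and is distributed as $\Sigma_+/\xi_1$. It exceeds $12\kappa\Sigma_+$ with probability $1-e^{-1/(12\kappa)}\ge1/(24\kappa)$. When both events occur, $\ell(Y)>0$. ∎

## 3 Main results

For the problem $P(m,d,\varepsilon)$ we set

$$\rho=\frac{\varepsilon^2}{180},\qquad\Lambda=\log\frac d\rho,\qquad W=\lceil40d\Lambda\rceil,\qquad\tau=4\sqrt{\log W},\qquad\gamma=\frac1{3W},$$

$$n=\lceil18\tau\sqrt{W\Lambda}\,\rceil,\qquad N=W^{10},\qquad q=\lceil48(1+\log4N)\log(mW^3)\rceil.$$

We use Lemma 4 with $J=W^{22}$, and Lemma 5 with $\zeta=W^{-20}$ and $\nu=W^3$. Note that $\Lambda>7$, $W>280d$ and $n+1\le W^2/4$. One test costs at most $W^{25}$ evaluations.

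**Algorithm.** Start with $S=\emptyset$ and $M_1=I$. Stage $t=1,\dots,W^2$ is as follows.

1. Add to $S$ a sample of $\lceil W^{56}\log(m+2)\rceil$ independent uniform indices. Call the result $S_t$.
2. Choose $i_t$ uniformly from the integers in $[(t-1)W^{20},tW^{20})$.
3. Draw $g_1,\dots,g_N$. Compute $X_l=X(S_t,i_t,M_t^{1/2}g_l)$ by Lemma 5, and then $p$ and $\hat Q$ by (4).
4. If $\langle a,\hat Qa\rangle<2$ for some unit vector $a$, put $M_{t+1}=M_t^{1/2}(I+\gamma aa^{\mathsf T})M_t^{1/2}$. Such a stage is an *update*.
5. Otherwise put $M_{t+1}=M_t$, draw $q$ independent points $Y$ by (7), and make a sweep at each. Add to $S$ every $k$ for which some residual $\|Y-T_kY\|$ exceeds $5\rho$. Such a stage is a *round*.

Stop after $n+1$ rounds. Let them occur at stages $t_0<\dots<t_n$, with means $p_0,\dots,p_n$. Output $y_n$, where $y_0=p_0$ and

$$y_j=(1-\beta_j)y_{j-1}+\beta_jp_j,\qquad\beta_j=\frac1{1+4\tau\|p_j-p_{j-1}\|_{M_{t_{j-1}}}}.\tag{8}$$

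If a subroutine fails, or the allowed number of stages or evaluations is exhausted, output $0$.

**Theorem 9** *The algorithm solves $P(m,d,\varepsilon)$ with*

$$O\big(m\sqrt d\,\Lambda\log^{5/2}(md\Lambda)+(d\Lambda)^{98}\log m\big)$$

*evaluations, where $\Lambda=O(\log(d/\varepsilon))$.*

**Proof:** Put $K_0=B$, $K_t=K(S_t,i_t)$ and $s_t=s(K_t,M_t)$. The sets $K_t$ decrease and contain $B(z,\rho)$. The matrices $M_t$ increase, so the ellipsoids $\mathcal E(M_t)$ decrease. Call stage $t$ *good* if:

(a) $\|p-s_t\|_{M_t}\le1$ and $\|\hat Q-Q(K_t,M_t)\|\le1$;

(b) the supremum in (5) is at most $1/(6W)$;

(c) each $X_l$ lies in $D_k^{i_t}$ for all but at most $mW^{-52}$ indices $k$;

(d) if the stage is a round, then at its end $S$ contains every $k$ with $p+\mathcal E(M_t)\not\subset E_k$.

The proof has five steps.

**Step 1.** *Given a history with $w(K_{t-1},M_t)\le W$, stage $t$ is good with probability at least $1-5W^{-3}$.*

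Fix $S_t$. As $i$ runs through the block from which $i_t$ is chosen, the numbers $w(K(S_t,i),M_t)$ decrease and lie in $[0,W]$. The mean drop from level $i_t$ to level $i_t+1$ is therefore at most $W^{-19}$. By (2), the quantity $\Delta$ of Lemma 7 has mean at most $W^{-19}+\zeta W=2W^{-19}$.

Lemma 7 and Jensen's inequality now bound the mean of each error in (a) by $12dW^{-4}\le W^{-3}$. Thus (a) fails with probability at most $2W^{-3}$. By (5), condition (b) fails with probability at most

$$6W(W^{-8}+4\sqrt d\,W^{-5})\le W^{-3}.$$

For (c), condition instead on $i_t$ and the $g_l$, which are independent of the new sample of indices. By Lemma 5, the points $X_l$ belong to a fixed set of at most $N(m+2)^{W^3}$ points. Consider a point that lies outside more than $mW^{-52}$ of the sets $D_k^{i_t}$. It belongs to all the sampled sets with probability at most $(m+2)^{-W^4}$. Every $X_l$ belongs to all the sampled sets, so (c) fails with probability at most $W^{-3}$.

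Suppose that the stage is a round and (b) holds. Lemma 6(i) gives $\|X_l-p\|_{M_t}\le6W$. Hence, for every unit vector $a$,

$$2\le\langle a,\hat Qa\rangle\le\frac\tau N\sum_l|\langle a,M_t^{1/2}(X_l-p)\rangle|+1,$$

which is (6). Each $Y$ lies in $B$, so $Y\notin E_k$ implies $\|Y-T_kY\|>5\rho$. By Lemma 8, the choice of $q$ and a union bound over $k$, condition (d) then fails with probability at most $W^{-3}$.

**Step 2.** *With probability at least $3/4$, all stages are good, all widths $w(K_t,M_t)$ and $w(K_t,M_{t+1})$ are at most $W$, and $n+1$ rounds are completed.*

Initially $w(K_0,M_1)\le2\sqrt d$. Shrinking the set does not increase the width. In a good update we have $\langle a,Q(K_t,M_t)a\rangle\le3$. If the width is at most $W$, Lemma 6(iii) shows that it then increases by at most $2\gamma$.

Let $U=\lfloor3W^2/4\rfloor$. By induction, while the stages are good and at most $U$ updates have occurred, the width is at most

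$$2\sqrt d+2\gamma U\le2\sqrt d+W/2\le W.\tag{9}$$

Suppose that $U$ updates occur in this way, and let $M$ be the resulting matrix. Then $\det M=(1+\gamma)^U\ge e^{\gamma U/2}$ and $\gamma U\ge8d\Lambda$, so $\|M\|^{1/2}\ge e^{2\Lambda}$. The current set contains $B(z,\rho)$, so Lemma 6(i) gives

$$de^{\Lambda}=\rho e^{2\Lambda}\le3W\le120d\Lambda+3.$$

This is false for $\Lambda>7$. Hence there are fewer than $U$ updates, and $n+1$ rounds are completed within $U+n+1\le W^2$ stages. By Step 1, the probability that some stage is not good is at most $5/W<1/4$.

From now on we assume that all stages are good.

**Step 3.** *The centres satisfy*

$$\sum_{j=1}^n\|p_j-p_{j-1}\|_{M_{t_{j-1}}}\le2n+2\tau W+1.\tag{10}$$

Consider the moves

$$(K_t,M_t)\to(K_t,M_{t+1})\to(K_{t+1},M_{t+1}).$$

By (9), the increases of the width along these moves add up to at most $W/2$. Since the width is nonnegative, its decreases add up to at most $W$. There are at most $2W^2$ moves, and $e^{-\tau^2/4}=W^{-4}$. Lemma 6 and $M_t\preceq M_{t+1}$ give

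$$\sum_t\|s_{t+1}-s_t\|_{M_t}\le2\tau W+6/W.$$

Now (10) follows from (a), the triangle inequality and the monotonicity of $M_t$.

**Step 4.** *For every $k$ we have $\|y_n-T_ky_n\|\le\varepsilon$.*

By (10), $\sum_j1/\beta_j\le9\tau n+12\tau^2W$. The Cauchy–Schwarz inequality and the choice of $n$ give

$$\sum_{j=1}^n\beta_j\ge\frac{n^2}{9\tau n+12\tau^2W}\ge\Lambda.$$

The coefficient of $p_0$ in the convex combination $y_n$ is therefore $\prod_j(1-\beta_j)\le e^{-\Lambda}\le\rho$.

Fix $k$ and write $\mathcal E_j=\mathcal E(M_{t_j})$. If $p_j+\mathcal E_j\subset E_k$ for every $j$, then $y_n\in E_k$. Otherwise let $j$ be the first index for which this inclusion fails. By (d), the index $k$ belongs to $S$ after round $j$. Hence

$$p_l\in B\cap D_k^0\subset E_k\qquad(l>j).\tag{11}$$

If $j=0$, then (11) and the bound on the coefficient of $p_0$ give $\operatorname{dist}(y_n,E_k)\le4\rho$.

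If $j\ge1$, then $p_l+\mathcal E_{j-1}\subset p_l+\mathcal E_l\subset E_k$ for all $l<j$. Write

$$y_j=\big[(1-\beta_j)y_{j-1}+\beta_jp_{j-1}\big]+\beta_j(p_j-p_{j-1}).$$

The bracket is a convex combination of $p_0,\dots,p_{j-1}$. The last term lies in $\mathcal E_{j-1}$ by (8). Thus $y_j\in E_k$, and (11) gives $y_n\in E_k$.

In every case, Lemma 4(i) yields

$$\|y_n-T_ky_n\|\le\sqrt{45\rho}+8\rho\le\varepsilon.$$

**Step 5.** *The number of evaluations is as stated.*

The sweeps cost $m(n+1)q=O(m\sqrt d\,\Lambda\log^{5/2}(mW))$.

Each index in $S$ causes at most $W^2\cdot N\cdot\nu\cdot W^{25}=W^{40}$ other evaluations during the whole run. The sampled indices therefore account for $O(W^{98}\log m)$ evaluations.

If $D_k^{i_t}$ contains all the $X_l$ of a round, it contains every $Y$. By Lemma 4(i), the sweeps of that round do not add $k$. Thus (c) shows that all sweeps together add at most $W^2NmW^{-52}=mW^{-40}$ indices. These account for at most $m$ evaluations. ∎

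For moderate accuracy, a simpler method needs no ellipsoids. Its exponent is the one known for maxima of convex functions [9].

**Proposition 10** *The problem $P(m,d,\varepsilon)$ can be solved with $O(m\varepsilon^{-2/3}+\varepsilon^{-13})$ evaluations.*

**Proof:** Let $\delta=\varepsilon^2/20$, $n=\lceil(4/\varepsilon)^{2/3}\rceil$ and $\nu=\lceil4/\delta^2\rceil+2n+1$. Start with $K=\mathbb R^d$ and $S=\emptyset$, and always let $p=P_K0$.

A *check* evaluates at $p$ the mappings indexed by $S$ and $\lceil\nu^2\log4\nu\rceil$ newly sampled ones. If some $\|p-T_kp\|$ exceeds $\delta$, intersect $K$ with

$$\{v:\|v-T_kp\|\le\|v-p\|\}.$$

This half-space contains $z$ and has distance more than $\delta/2$ from $p$. If no residual exceeds $\delta$, record $p$, make a sweep at $p$, and add to $S$ all indices with residual above $\delta$. Repeat until $p_0,\dots,p_{2n}$ have been recorded.

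For $K'\subset K$, the projections of the origin satisfy $\|p\|^2+\|p'-p\|^2\le\|p'\|^2\le1$. So there are at most $\nu$ checks, and $\sum_j\|p_{j+1}-p_j\|^2\le1$.

A point with more than $m/\nu^2$ residuals above $\delta$ passes a check with probability at most $1/(4\nu)$. With probability at least $3/4$, therefore, $|S|\le m/\nu$ throughout, and the cost is $O(mn+\nu^3\log\nu)$. Stop the algorithm if this budget is exceeded.

Choose $n$ indices $j<2n$ with $\|p_{j+1}-p_j\|\le n^{-1/2}$, and output the mean $y$ of the corresponding $p_j$. For each $k$, at most one recorded point has residual above $\delta$. Replacing it by its successor moves $y$ by at most $n^{-3/2}$. Lemma 2 gives $\|y-T_ky\|\le\sqrt{5\delta}+2n^{-3/2}\le\varepsilon$. ∎

Our second main result shows that neither leading term can be improved by more than logarithmic factors in its range.

**Theorem 11** *Suppose that*

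$$n=\Big\lfloor\min\Big\{(16\varepsilon)^{-2/3},\ \sqrt{\frac d{64\log(8md)}}\Big\}\Big\rfloor\ge1.$$

*For every randomized algorithm that makes at most $mn/40$ evaluations, there are compact convex sets $C_1,\dots,C_m\subset\mathbb R^d$ with a common point of norm $1$ such that the following holds. For $T_k=P_{C_k}$, the output $x$ satisfies $\max_k\|x-T_kx\|\le\varepsilon$ with probability less than $1/2$.*

**Proof:** Let $v_1,\dots,v_n$ be a uniformly random orthonormal system. Independently, choose $\pi(1)$ uniformly in $\{1,\dots,m\}$, and choose each $\pi(i+1)$ uniformly among the indices other than $\pi(i)$. Put $\delta=1/(4n)$ and $b=\delta^2\sqrt n=n^{-3/2}/16$, so that $\varepsilon\le b$. Define

$$V_j=\operatorname{conv}\big(B(0,\delta\sqrt n)\cup\{\sqrt nv_1,\dots,\sqrt nv_j\}\big),$$

$$H_1=\{x:\langle x,v_1\rangle\ge n^{-1/2}\},\qquad H_i=\{x:\langle x,v_{i-1}-v_i\rangle\le2b\}\quad(i\ge2),$$

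$$C_k^j=V_j\cap\bigcap_{i\le j,\ \pi(i)=k}H_i,\qquad C_k=C_k^n.$$

Every $C_k^j$ contains $n^{-1/2}\sum_{i\le j}v_i$. In particular, the sets $C_k$ share a unit vector. It suffices to bound the success probability of a deterministic algorithm on this random instance.

Consider an auxiliary oracle with a state $j$, initially $0$. On receiving a query $(k,x)$, it first increases $j$ by one if $j<n$ and $k=\pi(j+1)$. It then returns $P_{C_k^j}x$.

Let $x^\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_j$. Call $x$ *$j$-typical* if $|\langle x,v_i\rangle|\le\delta\|x^\perp\|$ for all $i>j$.

**Step 1.** *If $x$ is typical for the updated state $j$, the auxiliary answer $y$ equals $P_{C_k}x$.*

The nonempty sections of $C_k^j$ orthogonal to $v_1,\dots,v_j$ are balls centred on the span of these vectors, with radii at most $\delta\sqrt n$. Hence $y^\perp=\alpha x^\perp$ with $0\le\alpha\le1$, and $|\langle y,v_i\rangle|\le b$ for $i>j$. It follows that $y\in H_i$ for $i\ge j+2$. If $j<n$, then $\pi(j+1)\ne k$. Therefore $y\in C_k$.

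Take $u\in C_k$ and represent it as a convex combination of the points generating $V_n$. For $i>j$, replace $\sqrt nv_i$ by $\delta\sqrt n\,x^\perp/\|x^\perp\|$, or by $0$ if $x^\perp=0$. The new point $u'$ has the same components along $v_1,\dots,v_j$, so it lies in $C_k^j$. Typicality gives

$$\langle x-y,u\rangle\le\langle x-y,u'\rangle\le\langle x-y,y\rangle.$$

This proves the claim. The same argument without the half-spaces gives $P_{V_n}x=P_{V_j}x$. For $j<n$ it also gives

$$|\langle P_{V_n}x,v_n\rangle|\le b.\tag{12}$$

**Step 2.** *With probability greater than $1/2$, all queries and the output of the auxiliary run are typical for their states, and state $n$ is not reached.*

Fix $\pi$. Whether a given query is answered in state $j$ is determined by $v_1,\dots,v_j$, and in that case so is the query point. The same holds for the output. Given these vectors, each later $v_i$ is uniform on the unit sphere of their orthogonal complement. By the spherical cap estimate [19], it violates typicality with probability at most

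$$2e^{-(d-j)\delta^2/2}\le2e^{-d/(64n^2)}\le\frac1{4md}.$$

There are at most $mn$ points and $n$ vectors to consider, and $n^2\le d$. Typicality therefore fails with probability at most $1/4$.

When state $j<n$ begins, the answers so far depend only on the $v_i$ and on $\pi(1),\dots,\pi(j)$. This remains true until the algorithm queries $\pi(j+1)$, which is uniform on at least $m-1$ values. So the state is left within $m/20$ queries with probability at most $1/10$.

To reach state $n$ within $mn/40$ queries, this must happen for at least $n/2$ states. By Markov's inequality, that has probability at most $1/5$.

**Step 3.** *On the event of Step 2, the algorithm fails.*

By Step 1, the true and auxiliary runs coincide. Suppose that the output $x$ is within distance $b$ of every $C_k$. Then it is within distance $b$ of every $H_i$, and

$$\langle x,v_n\rangle\ge n^{-1/2}-b-(n-1)(2+\sqrt2)b\ge12nb.$$

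It is also within distance $b$ of $V_n$, so (12) gives $\langle x,v_n\rangle\le2b$. This is a contradiction. ∎

**Corollary 12** *For $m\ge d^{98}$, the least worst-case number of evaluations with which a randomized algorithm solves $P(m,d,\varepsilon)$ is $m\min\{\varepsilon^{-2/3},\sqrt d\}$, up to a constant and a fixed power of $\log(md/\varepsilon)$.*

**Proof:** For the upper bound, use Theorem 9 if $\varepsilon\le d^{-3/4}$ and Proposition 10 otherwise.

Theorem 11 gives the lower bound unless $n=0$. In that case it suffices to show that $m/2$ evaluations are necessary. Let one randomly placed mapping be constant, with value $\pm e_1$ and a random sign, and let the others be the identity. Until that mapping is queried, an output succeeds with probability at most $1/2$. So it must be found with probability at least $1/2$. ∎

The same method applies to convex inequalities.

**Corollary 13** *Let $f_1,\dots,f_m$ be convex $1$-Lipschitzian functions on $\mathbb R^d$, all nonpositive at some point $z$ with $\|z\|\le1$. With probability at least $3/4$, a point with $\max_kf_k\le\varepsilon$ can be found using $\tilde O(m\sqrt d+d^{98})$ evaluations of individual values and subgradients.*

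**Proof:** Replace the sets of Lemma 4 by $E_k=D_k^i=\{f_k\le\rho\}$, which contain $B(z,\rho)$. One evaluation tests membership and supplies a separating vector when membership fails. In a round, add $k$ if some $f_k(Y)>\rho$. The proof of Theorem 9 gives $\operatorname{dist}(y_n,E_k)\le4\rho$, so $f_k(y_n)\le5\rho\le\varepsilon$. ∎

We now add an objective. Write $B_1=B(0,1)$.

**Corollary 14** *In the setting of $P(m,d,\varepsilon)$, let $f$ be a known convex $1$-Lipschitzian function, and let $f^*$ be its minimum over $B_1\cap\bigcap_kFix(T_k)$. Let $0<\delta\le1/2$. Using $\tilde O(m\sqrt d+d^{98})\log(1/\delta)$ evaluations, one can produce $x\in B_1$ such that, with probability at least $1-\delta$,*

$$f(x)\le f^*+\varepsilon,\qquad\max_k\|x-T_kx\|\le\varepsilon.$$

**Proof:** For $\alpha\ge\min_{B_1}f$, let $T_0$ be the projection onto $\{x\in B_1:f(x)\le\alpha\}$. Run the algorithm of Theorem 9 on $T_0,\dots,T_m$ with accuracy $\varepsilon/3$, and check its output $y$ by a sweep. If $y$ passes, then $x=T_0y$ has $f(x)\le\alpha$ and residuals at most $\varepsilon$.

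When $\alpha\ge f^*$, at least one of $r$ independent runs passes with probability at least $1-4^{-r}$. Bisect the interval $[\min_{B_1}f,\ \min_{B_1}f+2]$, keeping a successful value as the upper endpoint. This tests $O(\log(1/\varepsilon))$ values of $\alpha$. A union bound with $r=O(\log(1/\delta)+\log(1/\varepsilon))$ proves the claim. ∎

We return to the variational inequality of [3]. We assume that a bound on $\|x^*\|$ is known, and rescale it to $1$. The starting point need not belong to $C$.

**Theorem 15** *Let $T_1,T_2,\dots:\mathbb R^d\to\mathbb R^d$ be nonexpansive with $C=\bigcap_kFix(T_k)\ne\emptyset$. Let $F$ be $\eta$-strongly monotone and boundedly Lipschitzian, with Lipschitz constant $\hat L$ on $B_1$. Suppose that the solution $x^*$ of $VI(C,F)$ lies in $B_1$. Take $x_0\in B_1$ and $0<\mu<2\eta/\hat L^2$. For $j\ge1$ put*

$$u_j=(I-\mu F)x_{j-1},$$

*and obtain $x_j$ from Corollary 14 for $T_1,\dots,T_{2^j}$, with $f=\|\cdot-u_j\|$ and $\varepsilon=\delta=2^{-j}$. Then:*

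*(i) $x_j\to x^*$ almost surely.*

*(ii) For $m=2^j$, computing $x_1,\dots,x_j$ takes $\tilde O(m\sqrt d+d^{98})$ evaluations of the $T_k$ and $j$ evaluations of $F$. With probability at least $1-1/m$,*

$$\max_{k\le m}\|x_j-T_kx_j\|\le1/m.$$

**Proof:** Part (ii) follows by summing the bounds of Corollary 14.

Let $C'=C\cap B_1$. By the Borel–Cantelli lemma, almost surely all but finitely many steps succeed. We claim that then $e_j=\|x_j-P_{C'}u_j\|\to0$.

The pairs $(x_j,u_j)$ are bounded. If $(x,u)$ is a cluster point, the residual bounds give $x\in C'$. Since $C'$ is feasible at every step, we also have $\|x-u\|\le\operatorname{dist}(u,C')$. Thus $x=P_{C'}u$, which proves the claim.

The mapping $P_{C'}(I-\mu F)$ fixes $x^*$. On $B_1$ it is a contraction with constant

$$\kappa=(1-2\mu\eta+\mu^2\hat L^2)^{1/2}<1.$$

Hence $\|x_j-x^*\|\le\kappa\|x_{j-1}-x^*\|+e_j$, and (i) follows. ∎

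**Remark 16** For $m\ge d^{98}$, the cost of the residual guarantee in Theorem 15(ii) is optimal up to powers of $\log(md)$. To see this, apply Corollary 12 with $\varepsilon=1/m$, $F=I$, and $T_k=I$ for $k>m$. Theorem 15 asserts no rate for $\|x_j-x^*\|$.

**Remark 17** If $T_k$ is a $\kappa_k$-strict pseudo-contraction with known $\kappa_k<1$, then $\kappa_kI+(1-\kappa_k)T_k$ is nonexpansive and has the same fixed points (see [3]). Theorems 9 and 15 therefore extend to such families, with the $k$th residual bound divided by $1-\kappa_k$.
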